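\documentclass[letterpaper,10pt,twocolumn]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\R}{\mathbb R}
\newcommand{\Nz}{\mathbb N_0}
\newcommand{\EE}{\mathbb E}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Lnorm}[2]{\lVert #1\rVert_{\mathcal L_{#2}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}

\title{On Bounded Variance in Stochastic Predictive Control of\\
Schur Stable Systems with Bounded Inputs: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

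\begin{abstract}
Hokayem, Chatterjee and Lygeros designed a predictive controller for linear systems with hard input bounds and i.i.d.\ noise of finite variance. They proved that, for a Schur stable state matrix, its Model Predictive and Rolling Horizon implementations both keep the second moment of the state bounded. We prove this by applying the triangle inequality in $\mathcal L_2$ to the solution formula of the system. The argument treats both implementations at once, gives an explicit bound, and involves no Lyapunov function, conditioning or cross-moment. We also rederive the quadratic program that defines the controller when the saturated noise is centered. Lastly, we prove the input-to-state stability that those authors stated without proof, in a form corrected for a constant offset in the dynamics.
\end{abstract}

\section{Introduction}
A predictive controller is defined by an optimization problem, so its closed loop is nonlinear and is known only implicitly. If the noise is unbounded and the actuators saturate, one cannot expect a bounded invariant set either. Stability is then usually expressed as a bound on the second moment of the state, uniform in time.

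Hokayem, Chatterjee and Lygeros~\cite{HCL} studied this situation for linear systems with i.i.d.\ noise of finite variance. Building on affine disturbance feedback~\cite{BenTal,Goulart}, they let the input depend affinely on saturated values of the past noise. Assuming these values to be centered, they asserted that (i)~the finite-horizon problem is a convex quadratic program; (ii)~if the state matrix is Schur stable, the second moment of the state is bounded under both Model Predictive Control (MPC) and Rolling Horizon Control (RHC); and (iii)~both closed loops are then input-to-state stable. These are, respectively, Proposition~3, Propositions~9--10 and Proposition~12 of the arXiv version of~\cite{HCL}. We regard (ii) as the main theorem, and it is the proof of (ii) that we simplify.

The original proof rests on a Foster--Lyapunov drift condition. For RHC it uses one Lyapunov matrix for each step of the horizon and passes through a subsampled Markov chain. The result was extended to every control horizon in~\cite{CHL}, and it is still attributed to Foster--Lyapunov methods in~\cite{Ramponi,Ganguly}. Related schemes with state constraints are analyzed by a drift condition in~\cite{Paulson} and by quadratic Lyapunov inequalities in~\cite{Karam}. The closest work is that of Korda and Cigler~\cite{KC11} (see also~\cite{KC12}), who already gave a simple proof of mean-square stability in the Schur stable case. As we recall it, their argument covers arbitrary bounded inputs: it substitutes the solution formula into $\EE[x_tx_t\T]$ and bounds the resulting double sums, including the correlations between input and noise.\footnote{The full texts of~\cite{KC11,KC12} were not available to us. This description, and our comparison with it, are from memory.}

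Our proof never expands a square. It works with the root mean square, which is a norm, so the state is bounded term by term by a single geometric series. The dependence of the input on the noise, which the other proofs handle by conditioning or by estimating correlations, does not appear at all. The inequality itself is classical. It is the bounded-input bounded-output estimate for linear systems~\cite{AM,JW} with the $\mathcal L_2$ norm in place of the Euclidean one, and estimates of this kind are standard for summable filters in time series analysis~\cite[\S3.1]{BD}. Our contribution is to observe that it yields all of (ii), and also (iii) once the state is measured from its mean equilibrium. We prove it below, using only Minkowski's inequality and the fact that the powers of a Schur stable matrix tend to zero.

The setting is fixed in \S\ref{s:ps}. Claim (i) is derived in \S\ref{s:qp}, for completeness. Claims (ii) and (iii) are treated in \S\ref{s:stab}. We evaluate the bound on an example in \S\ref{s:ex} and close in \S\ref{s:con}.

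\subsection*{Notation}
We write $\Nz=\{0,1,\dots\}$. The symbol $\norm{\cdot}$ stands for the Euclidean norm and its induced matrix norm, and $\norm{\cdot}_1$, $\norm{\cdot}_\infty$ for the $\ell_1$ and $\ell_\infty$ vector norms. For a random vector $X$ and $1\le p<\infty$, put $\Lnorm{X}{p}:=(\EE\norm{X}^p)^{1/p}$. This quantity obeys the triangle inequality (Minkowski's inequality), and $\Lnorm{MX}{p}\le\norm{M}\Lnorm{X}{p}$ for a constant matrix $M$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ of comparison functions are the usual ones~\cite{JW}.

\section{Problem Statement}\label{s:ps}
The system is
\begin{equation}\label{e:sys}
x_{t+1}=Ax_t+Bu_t+Fw_t+r,\qquad t\in\Nz,
\end{equation}
with a perfectly observed state $x_t\in\R^n$, an input $u_t\in\R^m$, and given $A$, $B$, $F$, $r$ and $x_0$. The noise vectors $w_t\in\R^n$ are i.i.d.\ with mean $\mu$ and finite covariance $\Sigma$. Finiteness of $\Sigma$ is implicit in~\cite{HCL}, where it enters both the cost and the stability estimates. The input must satisfy
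\begin{equation}\label{e:bound}
\norm{u_t}_\infty\le U_{\max},\qquad t\in\Nz,
\end{equation}
for a given $U_{\max}>0$.

Let $N\ge1$ be the horizon. Stack $x_0,\dots,x_N$ into $\bar x$, the first $N$ inputs and noise vectors into $\bar u$ and $\bar w$, and $N$ copies of $r$ into $\bar r$. Then
\begin{equation}\label{e:stack}
\bar x=z+\bar B\bar u,\qquad z:=\bar Ax_0+\bar D(\bar F\bar w+\bar r).
\end{equation}
Here, for $0\le t\le N$ and $0\le s<N$, block $t$ of $\bar A$ is $A^t$, and block $(t,s)$ of $\bar D$ is $A^{t-1-s}$ if $s<t$ and zero otherwise. Also $\bar B:=\bar D(I_N\otimes B)$ and $\bar F:=I_N\otimes F$. The cost is
\[
J:=\EE\bigl[\bar x\T\bar Q\bar x+\bar u\T\bar R\bar u\bigr],
\]
with symmetric positive definite weights $\bar Q=\diag(Q_0,\dots,Q_N)$ and $\bar R=\diag(R_0,\dots,R_{N-1})$.

MPC minimizes $J$ from the current state at every step and applies the first input of the resulting policy. RHC does so at times $0,N,2N,\dots$ and applies all $N$ inputs. In both cases the minimum is taken over the policies described next.

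\section{Tractability under Bounded Inputs}\label{s:qp}
Fix $\phi_{\max}>0$ and Borel maps $\varphi_0,\dots,\varphi_{N-1}$ from $\R^n$ into $[-\phi_{\max},\phi_{\max}]^n$. Let $\bar\varphi$ be the stack of the vectors $\varphi_i(Fw_i)$. The policies of~\cite{HCL} are
\begin{equation}\label{e:pol}
\bar u=\bar d+\bar G\bar\varphi,
\end{equation}
where $\bar G$ is always strictly block lower triangular, with $m\times n$ blocks. They are causal, since \eqref{e:sys} determines $Fw_i$ at time $i+1$. As in the proof of~\cite[Proposition~3]{HCL}, the input bound is imposed over the whole saturation cube: we call $(\bar G,\bar d)$ \emph{admissible} if
\begin{equation}\label{e:adm}
\norm{\bar d+\bar G\xi}_\infty\le U_{\max}
\quad\text{whenever }\norm{\xi}_\infty\le\phi_{\max}.
\end{equation}

\begin{proposition}\label{p:qp}
Let $\EE\bar\varphi=0$. Up to an additive constant in the cost, minimizing $J$ over the admissible policies \eqref{e:pol} is the convex quadratic program
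\begin{equation}\label{e:qp}
\begin{aligned}
\min_{\bar G,\bar d}\quad& b\T\bar d+\bar d\T M_1\bar d\\
&\quad+\tr\bigl(\bar G\T M_1\bar G\Lambda_1+M_2\bar G\Lambda_2\bigr)\\
\text{s.t.}\quad& |\bar d_i|+\phi_{\max}\norm{\bar G_i}_1\le U_{\max}\quad\text{for all }i.
\end{aligned}
\end{equation}
Here $\bar G_i$ is row $i$ of $\bar G$, $b:=2\bar B\T\bar Q\,\EE z$,
\[
M_1:=\bar R+\bar B\T\bar Q\bar B,\qquad M_2:=2\bar F\T\bar D\T\bar Q\bar B,
\]
and the matrices $\Lambda_1:=\EE[\bar\varphi\bar\varphi\T]$ and $\Lambda_2:=\EE[\bar\varphi\bar w\T]$ are block diagonal.
\end{proposition}

\begin{proof}
By \eqref{e:stack},
\[
J=\EE[z\T\bar Qz]+\EE[\bar u\T M_1\bar u]+2\EE[z\T\bar Q\bar B\bar u].
\]
The first term does not depend on the policy. Since $M_1$ is positive definite and $\bar u$ is linear in $(\bar G,\bar d)$, the cost is convex. Substitute \eqref{e:pol}. A constant matrix times $\bar\varphi$ has mean zero, so
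\begin{align*}
\EE[\bar u\T M_1\bar u]&=\bar d\T M_1\bar d+\tr(\bar G\T M_1\bar G\Lambda_1),\\
2\EE[z\T\bar Q\bar B\bar u]&=b\T\bar d+\tr(M_2\bar G\Lambda_2).
\end{align*}
The off-diagonal blocks of $\Lambda_1$ and $\Lambda_2$ vanish because the $w_i$ are independent and $\EE\bar\varphi=0$. Finally, on the cube in \eqref{e:adm} we have $|\bar d_i+\bar G_i\xi|\le|\bar d_i|+\phi_{\max}\norm{\bar G_i}_1$, with equality at a vertex that gives all summands the same sign. Hence \eqref{e:adm} is equivalent to the polyhedral constraints in \eqref{e:qp}.
\end{proof}

\begin{remark}
This is the calculation of~\cite{HCL} in condensed form, with convexity argued as in~\cite[Theorem~3.2]{CHL}. The formula for $b$ in~\cite{HCL} has $\bar r$ where \eqref{e:stack} gives $\bar D\bar r$; the dimensions show this to be a misprint.
\end{remark}

\begin{remark}
The feasible set of \eqref{e:qp} is compact, contains zero and does not depend on $x_0$, so a minimizer always exists. For the closed loop to be a random process, the minimizer is understood to be a Borel function of $x_0$. Any such choice is allowed below. One is the minimizer of least Euclidean norm: adding $\varepsilon$ times the squared norm to the cost gives a unique minimizer, continuous in $x_0$, which converges to it as $\varepsilon\downarrow0$.
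\end{remark}

\section{Stability Analysis}\label{s:stab}
From now on $A$ is Schur stable: its eigenvalues lie in the open unit disc or, equivalently, $A^k\to0$~\cite[Theorem~5.6.12]{HJ}. Fix $C\ge1$ and $0<\lambda<1$ such that
\begin{equation}\label{e:decay}
\norm{A^k}\le C\lambda^k,\qquad k\in\Nz.
\end{equation}
For instance, choose $q\ge1$ with $\norm{A^q}\le1/2$. Dividing $k$ by $q$ with remainder gives \eqref{e:decay} with $\lambda=2^{-1/q}$ and $C=2\max_{0\le j<q}\norm{A^j}$. Put $\kappa:=C/(1-\lambda)$.

\begin{lemma}\label{l:key}
Let $A$ be Schur stable, $y_0\in\R^n$, and $y_{t+1}=Ay_t+v_t$ for arbitrary random vectors $v_t$. Then, for $1\le p<\infty$ and $t\in\Nz$,
\[
\Lnorm{y_t}{p}\le C\lambda^t\norm{y_0}+\kappa\sup_{s}\Lnorm{v_s}{p}.
\]
\end{lemma}

\begin{proof}
We have $y_t=A^ty_0+\sum_{k=0}^{t-1}A^kv_{t-1-k}$. The triangle inequality and \eqref{e:decay} give
\[
\Lnorm{y_t}{p}\le C\lambda^t\norm{y_0}+\sum_{k=0}^{t-1}C\lambda^k\Lnorm{v_{t-1-k}}{p},
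\]
and $\sum_{k\ge0}C\lambda^k=\kappa$.
\end{proof}

\subsection{MPC and RHC Cases}
The next statement contains Propositions~9 and~10 of~\cite{HCL}.

\begin{proposition}[Main result]\label{p:main}
Consider \eqref{e:sys} with $A$ Schur stable and i.i.d.\ noise of finite variance. Under MPC, under RHC, and under any other input process satisfying \eqref{e:bound},
\begin{equation}\label{e:main}
\Lnorm{x_t}{2}\le C\lambda^t\norm{x_0}+\kappa c,\qquad t\in\Nz,
\end{equation}
where $c:=\sqrt m\,\norm{B}U_{\max}+\Lnorm{Fw_0+r}{2}<\infty$. In particular, $\sup_t\EE\norm{x_t}^2<\infty$ for every $x_0$.
\end{proposition}

\begin{proof}
Each input applied by MPC or RHC comes from an admissible policy, so it satisfies \eqref{e:bound} by \eqref{e:adm}. Under \eqref{e:bound}, the vectors $v_t:=Bu_t+Fw_t+r$ satisfy $\Lnorm{v_t}{2}\le c$. Apply Lemma~\ref{l:key} with $p=2$.
\end{proof}

\begin{remark}
The proof uses neither the centering of $\bar\varphi$, nor optimality, nor independence of the noise. For Schur stable $A$, inputs satisfying \eqref{e:bound} and any $1\le p<\infty$, the same lines show that $\sup_t\EE\norm{w_t}^p<\infty$ implies $\sup_t\EE\norm{x_t}^p<\infty$.
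\end{remark}

\subsection{Input-to-state Stability}
The notion proposed in~\cite{HCL} compares an expectation with $\sup_s\norm{u_s}_\infty$. In closed loop the latter is random, and we read it as its essential supremum, denoted by $\nu$. Thus $\nu\le U_{\max}$. The definition leaves the norm of $\Sigma$ free; we take the trace norm, which equals $\tr\Sigma$.

\begin{defn}\label{d:iss}
A closed loop with state $y_t$ is \emph{input-to-state stable in $\mathcal L_1$} if, for some $\beta\in\mathcal{KL}$ and $\alpha,\gamma_1,\gamma_2\in\mathcal K_\infty$,
\begin{equation}\label{e:iss}
\EE\,\alpha(\norm{y_t})\le\beta(\norm{y_0},t)+\gamma_1(\nu)+\gamma_2(\tr\Sigma)
\end{equation}
holds for all $y_0\in\R^n$ and $t\in\Nz$.
\end{defn}

Let $\rho:=r+F\mu$ be the constant offset in \eqref{e:sys}. The mean of the uncontrolled system has the equilibrium $x_{\mathrm e}:=(I-A)^{-1}\rho$.

\begin{proposition}\label{p:iss}
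Under the hypotheses of Proposition~\ref{p:main}, the MPC and RHC closed loops with state $y_t:=x_t-x_{\mathrm e}$ are input-to-state stable in $\mathcal L_1$, with comparison functions that depend only on $A$, $B$ and $F$. If $\rho=0$, this holds for $x_t$ itself.
\end{proposition}

\begin{proof}
We have $y_{t+1}=Ay_t+v_t$ with $v_t:=Bu_t+F(w_t-\mu)$, and
\[
\Lnorm{v_t}{1}\le\sqrt m\,\norm{B}\nu+\norm{F}\sqrt{\tr\Sigma}.
\]
Put $g:=\kappa\max\{1,\sqrt m\,\norm{B},\norm{F}\}$. Lemma~\ref{l:key} with $p=1$ gives \eqref{e:iss} with $\alpha(s)=s$, $\beta(s,t)=C\lambda^ts$, $\gamma_1(s)=gs$ and $\gamma_2(s)=g\sqrt s$.
\end{proof}

\begin{remark}
Proposition~12 of~\cite{HCL} asserts \eqref{e:iss} for $y_t=x_t$ whatever the offset. For this choice the proof above gives \eqref{e:iss} with the extra term $\kappa\norm{\rho}$. If $\Sigma\ne0$, that term is absorbed by taking
\[
\gamma_2(s)=\bigl(g+\kappa\norm{\rho}/\sqrt{\tr\Sigma}\bigr)\sqrt s.
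\]
The assertion then holds as stated, although the gain depends on $\rho$ and $\Sigma$. If $\Sigma=0$, it can fail. Take $A=0$, $B=(1,0)\T$, $r=(0,1)\T$, $w_t=0$, $\bar\varphi=0$ and identity weights. The optimal input is zero at every state. From $x_0=0$ we reach $x_1=r$, and \eqref{e:iss} would give $\alpha(1)\le0$.
\end{remark}

\section{Numerical Example}\label{s:ex}
The system simulated in~\cite{HCL} has
\[
A=\begin{bmatrix}0.8&0.1&0.01\\0.3&0.3&0.06\\0.09&0.02&0.5\end{bmatrix},\qquad
B=\begin{bmatrix}1\\2\\0.5\end{bmatrix},
\]
with $F=I$, $r=0$, $w_t\sim\mathcal N(0,4I)$ and $U_{\max}=10$. For $h=(1,\,0.3,\,0.2)\T$ we find, entrywise,
\[
A\T Ah=(0.80384,\,0.20772,\,0.13044)\T\le0.81\,h.
\]
The nonnegative matrix $\diag(h)^{-1}A\T A\diag(h)$ therefore has row sums at most $0.81$, and so $\norm{A}\le0.9$. We may take $C=1$, $\lambda=0.9$ and $\kappa=10$. Since $c=10\sqrt{5.25}+\sqrt{12}<26.4$, the bound \eqref{e:main} gives
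\[
\bigl(\EE\norm{x_t}^2\bigr)^{1/2}\le0.9^t\norm{x_0}+264
\]
for both implementations, whatever the horizon, weights and saturation functions. The bound covers every input satisfying \eqref{e:bound}, so it certifies stability and should not be read as an estimate of the optimal controller's performance.

\section{Conclusions}\label{s:con}
For a Schur stable system with bounded inputs and noise of finite variance, the MPC and RHC stability results of~\cite{HCL} follow from the triangle inequality in $\mathcal L_2$ and one geometric series. The same estimate in $\mathcal L_1$ gives input-to-state stability about the mean equilibrium. The argument depends on \eqref{e:decay} and does not reach marginally stable systems, where the controller itself must supply the stabilizing drift~\cite{Ramponi}.

\end{document}
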